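# FairBatch Revisited: One Inequality for Quasi-convexity and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

FairBatch (Roh et al., 2021) trains a fair model by adapting the probabilities with which sensitive groups are sampled. Its main guarantee says that the disparity between two groups is quasi-convex in the sampling weight, and that comparing the two group losses reveals the sign of its derivative. The existing proof treats two sets of assumptions separately, one by a three-way contradiction and the other by implicit differentiation. We replace both arguments with a one-line inequality that contains a free test point. Testing at the current model is a classical exchange argument and gives quasi-convexity for arbitrary losses. Testing one gradient step away gives the strict sign of the derivative, without inverting a Hessian or differentiating the minimizer. The convergence bound, originally stated without proof, follows as well. The derivative claim is false as printed in degenerate cases, so we prove it with two provisos and show that neither can be dropped.

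## 1 Introduction

Reweighting sensitive groups is one of the easiest ways to reduce the disparity of a classifier. Roh et al. (2021) cast it as a bilevel problem: the inner level minimizes a reweighted risk $L_\lambda$, and the outer level moves the weight $\lambda$ in favor of the group with the larger loss. Their justification is a quasi-convexity result (their Lemma 1) and a convergence bound (their Proposition 1).

The proof of that lemma has two unrelated halves. When the risk consists only of the two group losses, it shows that each loss is monotone in $\lambda$ by excluding three events. Otherwise, it assumes a positive definite Hessian, differentiates the stationarity equation, and solves for the derivative of the minimizer $w_\lambda$.

We show that one inequality does the work of both halves. If $\delta(\lambda)$ is the signed gap between the group losses at $w_\lambda$, then every model $x$ satisfies

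$$(\mu-\lambda)\big(\delta(\mu)-\delta(\lambda)\big)\;\le\;L_\mu(x)-L_\mu(w_\lambda).\tag{1}$$

Thus, if any model improves on $w_\lambda$ after the weight changes, the gap must move. At $x=w_\lambda$, this is the well-known exchange argument (see Sec. 5), which we claim neither to originate nor to shorten. That argument alone gives only a weak sign. Our simplification is to leave $x$ free, so that the same line also gives the strict sign. The whole proof is in Sec. A.1.

**Notation** Let $f,g,h$ be real-valued functions on a set $\mathbb W$, and let $c>0$. Roh et al. write $f_1,g_1,h,c_1$. Whenever we differentiate in $w$, we take $\mathbb W=\mathbb R^n$. Derivatives in $\lambda$ are one-sided at $0$ and $c$, and $\operatorname{sign}(0)=0$.

## 2 Bilevel Optimization for a Single Disparity

For $\lambda\in[0,c]$, the inner problem is

$$w_\lambda\in\arg\min_w L_\lambda(w),\qquad L_\lambda=\lambda f+(c-\lambda)g+h.$$

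As in the original formulation, $w_\lambda$ is an exact global minimizer and is assumed to exist. Ties may be broken in any fixed way. Define

$$D=f-g,\qquad \delta(\lambda)=D(w_\lambda),\qquad F(\lambda)=|\delta(\lambda)|,\qquad \sigma_\lambda=\operatorname{sign}\big(g(w_\lambda)-f(w_\lambda)\big).$$

The outer problem is to minimize $F$ over $[0,c]$.

**Equal opportunity** For this criterion (Hardt et al., 2016), $f$ and $g$ are the risks on the positive examples of the two groups, and $h$ is the weighted risk on the negative examples.

**The original guarantee** Roh et al. assume one of two conditions:

1. $h=0$.
2. $f,g,h$ are twice differentiable and $\nabla^2L_\lambda(w_\lambda)\succ0$ for all $\lambda\in[0,c]$.

They make two claims. First, $F$ is quasi-convex. Second, where $F(\lambda)\ne0$, the subdifferential of $F$ is a singleton $\{v\}$ with $\operatorname{sign}(v)=\sigma_\lambda$. Their proof computes $v$ as the derivative $F'(\lambda)$, and we read the claim in the same way.

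The second claim needs two provisos. The derivative $\delta'(\lambda)$ must exist, which both halves of the original proof take for granted. It must also be nonzero, which neither condition ensures. Sec. 4 gives a counterexample for each point.

## 3 Update Rule of FairBatch

### 3.1 Quasi-convexity and the Signed Gradient

The following theorem needs neither Condition 1 nor Condition 2.

**Theorem 1 (Quasi-convexity and sign).** *For arbitrary $f,g,h$ and all $\lambda,\mu\in[0,c]$:*

- *(a) $F(t\lambda+(1-t)\mu)\le\max\{F(\lambda),F(\mu)\}$ for all $t\in[0,1]$.*
- *(b) If $F(\mu)<F(\lambda)$, then $\operatorname{sign}(\lambda-\mu)=\sigma_\lambda$.*
- *(c) If $F(\lambda)\neq0$ and $\delta'(\lambda)$ exists, then $v=F'(\lambda)$ exists and is either zero or of sign $\sigma_\lambda$. It is nonzero if $f,g,h$ are twice differentiable at $w_\lambda$ and $\nabla f(w_\lambda)\ne\nabla g(w_\lambda)$.*

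**Remark 1.** Part (b) is a form of the sign claim that needs no derivative: every better weight lies in the direction $-\sigma_\lambda$. In particular, consider the quasi-subdifferential of Greenberg and Pierskalla (1973),

$$\{v:\ v(\mu-\lambda)<0\text{ whenever }F(\mu)<F(\lambda)\}.$$

At every non-minimizer $\lambda$, it consists exactly of the numbers of sign $\sigma_\lambda$.

We prove Theorem 1 in Sec. A.1.

### 3.2 Convergence

Given a step size $\alpha>0$ and $\lambda^{(0)}\in[0,c]$, the update rule is

$$\lambda^{(t+1)}=\Pi\big(\lambda^{(t)}-\alpha\,\sigma_{\lambda^{(t)}}\big).$$

Here $\Pi$ clips to $[0,c]$, and so acts only when the rule displayed by Roh et al. would leave the domain.

**Proposition 1.** *Suppose the set $S$ of minimizers of $F$ is nonempty, and let $e_t=\operatorname{dist}(\lambda^{(t)},S)$. Then $e_t\le\max\{e_0-t\alpha,\ \alpha\}$ for every integer $t\ge0$.*

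When $S=\{\lambda^*\}$, this is the original convergence bound. The proof, in Sec. A.2, uses only Theorem 1(b).

**Remark 2.** Equal opportunity with the 0/1 loss generally satisfies neither of the original conditions, but Theorem 1 and Proposition 1 cover it. The required minimizers exist because the empirical risks take finitely many values.

## 4 Examples

Both examples have $\mathbb W=\mathbb R$, $c=1$ and $h=0$. Each satisfies Conditions 1 and 2 simultaneously.

**The derivative can vanish** Let $f(w)=w^2+1$ and $g(w)=w^2$. Then $L_\lambda''=2$, $w_\lambda=0$ and $F\equiv1$. Hence $v=0$, although $\sigma_\lambda=-1$. The minimizer of $F$ is also not unique.

**The derivative can fail to exist** Let $f$ and $g$ be $(w^2-1)^2\pm\frac12(w+3)$, respectively. With $\tau=\lambda-\frac12$,

$$L_\lambda(w)=(w^2-1)^2+\tau(w+3).$$

Comparing with $w=\pm1$ shows that $w_\lambda\ge1$ for $\tau<0$, that $w_\lambda\le-1$ for $\tau>0$, and that $w_\lambda=\pm1$ for $\tau=0$. Thus $L_\lambda''(w_\lambda)=12w_\lambda^2-4\ge8$. Stationarity reads $4w_\lambda(w_\lambda^2-1)=-\tau$, which forces $|w_\lambda|<2$. So $F(\lambda)=w_\lambda+3$ is positive, and at $\lambda=\frac12$ it jumps from at least $4$ to at most $2$. This happens even though $f'-g'=1$ everywhere.

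**The regular case** Implicit differentiation presupposes that the minimizer moves continuously. In that setting our provisos cost nothing.

**Proposition 2.** *Assume Condition 2 and that $\lambda\mapsto w_\lambda$ is continuous, which is automatic if $f,g,h$ are convex. Unless $F$ is constant, $\delta'(\lambda)$ exists and $\nabla f(w_\lambda)\ne\nabla g(w_\lambda)$ for every $\lambda$.*

In this setting, therefore, Theorem 1(c) gives the original sign claim exactly as printed unless $F$ is a nonzero constant, in which case the claim is false. We prove Proposition 2 in Sec. A.3. It is not used in proving Theorem 1 or Proposition 1.

## 5 Related Work

**Model Fairness** The closest work is Roh et al. (2021), whose proof is the only one we know that addresses both quasi-convexity and the derivative's sign. Zeng et al. (2021) extend their algorithm to federated learning. The shortest known route to monotonicity of the gap is to add two optimality inequalities. It appears in OmniFair (Zhang et al., 2021, Lemma 2) and in fair resource allocation (Anahideh et al., 2020, Proposition 2). Roh et al. also use this addition, but only to exclude the last of their three events when $h=0$. Table 1 compares the arguments.

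*Table 1: What each argument uses and proves.*

| Argument | Monotone gap | Strict sign of the derivative |
|---|---|---|
| Roh et al., Condition 1 | three-way contradiction, for $h=0$ | not obtained |
| Roh et al., Condition 2 | derivative of $w_\lambda$ and inverse Hessian | same computation, if $\nabla f\ne\nabla g$ |
| Exchange argument | two optimality inequalities | not obtained |
| This paper | (1) at $w_\lambda$ | (1) one gradient step away, if $\nabla f\ne\nabla g$ |

**Parametric Optimization** The exchange argument is much older than these applications. It is standard in comparative statics (Samuelson, 1947) and Lagrangian methods (Everett, 1963). Obtaining second-order sensitivity information by comparing the optimum with trial points is also classical (Silberberg, 1974; Bonnans and Shapiro, 2000), and our second use of (1) is an elementary instance of that idea. Edlin and Shannon (1998) derive strict monotonicity from first-order conditions. Through Remark 1, the FairBatch update is a one-dimensional version of the normalized subgradient methods studied by Kiwiel (2001). Our proofs invoke none of these results.

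## 6 Conclusion

We derived the guarantee of FairBatch for a single disparity from one inequality evaluated at two test points. Quasi-convexity and the convergence bound hold with no smoothness or convexity assumptions on the losses. The derivative claim holds once two degeneracies are excluded, and its derivative-free form always holds. Like the original guarantee, these results concern exact inner minimization and one outer variable.

## A Appendix – Theory

### A.1 Proof for Theorem 1

We first establish (1) and then deduce the three parts stated in Sec. 3.1. Put $s=\mu-\lambda$, so that $sD=L_\mu-L_\lambda$. Since $w_\mu$ minimizes $L_\mu$ and $w_\lambda$ minimizes $L_\lambda$, every $x$ satisfies

$$s\big(\delta(\mu)-\delta(\lambda)\big)=\underbrace{L_\mu(w_\mu)}_{\le L_\mu(x)}-L_\mu(w_\lambda)+\underbrace{L_\lambda(w_\lambda)-L_\lambda(w_\mu)}_{\le0}\le L_\mu(x)-L_\mu(w_\lambda).$$

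This is (1). Taking $x=w_\lambda$ shows that $\delta$ is nonincreasing.

**(a)** At any point between $\lambda$ and $\mu$, the value of $\delta$ lies between $\delta(\lambda)$ and $\delta(\mu)$. Its absolute value is therefore at most $\max\{F(\lambda),F(\mu)\}$.

**(b)** If $|\delta(\mu)|<|\delta(\lambda)|$, then $\delta(\mu)-\delta(\lambda)$ is nonzero and has the sign of $-\delta(\lambda)$, which is $\sigma_\lambda$. By monotonicity, it also has the sign of $\lambda-\mu$.

**(c)** Since $\delta$ is continuous and nonzero at $\lambda$, we have $F=-\sigma_\lambda\delta$ near $\lambda$. Hence $v=-\sigma_\lambda\delta'(\lambda)$, where $\delta'(\lambda)\le0$.

For strictness, let $a=\nabla D(w_\lambda)\ne0$ and $H=\nabla^2L_\lambda(w_\lambda)$. Fix $\eta>0$ and take $x=w_\lambda-\eta sa$ in (1). Because $L_\mu=L_\lambda+sD$ and $\nabla L_\lambda(w_\lambda)=0$, Taylor's formula gives

$$s\big(\delta(\mu)-\delta(\lambda)\big)\le\tfrac12\eta^2s^2\,a^\top Ha-\eta s^2\|a\|^2+o(s^2).$$

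Dividing by $s^2$ and letting $s\to0$ yields $\delta'(\lambda)\le\frac12\eta^2a^\top Ha-\eta\|a\|^2$. This is negative for small $\eta$. ∎

### A.2 Proof for Proposition 1

We bound one step of the rule in Sec. 3.2. If $\lambda^{(t)}\in S$, then $e_{t+1}\le\alpha$. Otherwise, Theorem 1(b) shows that the step points toward every $\lambda^*\in S$. Clipping cannot increase the distance to $\lambda^*$, so

$$|\lambda^{(t+1)}-\lambda^*|\le\big||\lambda^{(t)}-\lambda^*|-\alpha\big|\le\max\{|\lambda^{(t)}-\lambda^*|-\alpha,\ \alpha\}.$$

Take the infimum over $\lambda^*\in S$. In both cases $e_{t+1}\le\max\{e_t-\alpha,\alpha\}$, and the claim follows by induction. ∎

### A.3 Proof for Proposition 2

This section verifies the regularity discussed in Sec. 4, which the original proof assumes. The first step is the standard linearization behind implicit differentiation.

**Differentiability** Fix $\lambda$, and define $s,a,H$ as in Sec. A.1, now allowing $a=0$. By continuity, $\Delta=w_\mu-w_\lambda\to0$ as $s\to0$. Stationarity gives

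$$0=\nabla L_\lambda(w_\mu)+s\nabla D(w_\mu)=H\Delta+sa+o(\|\Delta\|).$$

Since $H\succ0$, there is a constant $C$ such that $\|\Delta\|\le C|s|\,\|a\|$ for small $s$. Thus $\Delta=-sH^{-1}a+o(s)$, and $\delta'(\lambda)$ exists by the chain rule.

**Distinct gradients** If $a=0$, the same bound shows that $w_\mu=w_\lambda$ for all $\mu$ near $\lambda$. The closed set $\{\lambda:\nabla D(w_\lambda)=0\}$ is therefore also open in $[0,c]$. If it is nonempty, it is the whole interval. Then $w_\lambda$ is locally constant everywhere, so $F$ is constant.

**Continuity for convex losses** Condition 2 makes $w_\lambda$ a strict local minimizer. On any sufficiently small sphere around $w_\lambda$, the function $L_\lambda-L_\lambda(w_\lambda)$ thus has a positive minimum, and $D$ is bounded. Hence $L_\mu>L_\mu(w_\lambda)$ on that sphere for all $\mu$ near $\lambda$. By convexity, $L_\mu\le L_\mu(w_\lambda)$ on the segment from $w_\lambda$ to $w_\mu$. The segment cannot meet the sphere, so $w_\mu$ lies inside it. Since the radius can be arbitrarily small, $w_\mu\to w_\lambda$. ∎
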